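\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Bern}{\operatorname{Bern}}
\begin{document}
\title{Local Stability of Treating Interference as Noise: An Order-Optimal Radius for Regular Links and an Exact Criterion for Proper Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qu, Fan, Chen, Wang, and Dong proved that treating interference as noise (TIN) attains the sum capacity of every finite-alphabet interference channel close to a product of regular links, that is, strictly positive links of full row rank. Their total variation radius is exponentially small in the number $K$ of users. We prove an explicit radius of order $K^{-1/2}$ for regular links with fixed parameters, and we show that this order is optimal for $K$ copies of any regular link. We then remove regularity. For fixed $K$, we determine exactly which products of proper links (positive capacity, no unreachable output letter) have a neighborhood on which TIN is sum-rate optimal. Call an input letter active if it meets the capacity optimality condition with equality. Such a neighborhood exists if and only if the active rows of each link are linearly independent and, whenever one link has an active letter of zero optimal probability, the active rows of all other links are strictly positive.
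\end{abstract}
\begin{IEEEkeywords}
Interference channel, treating interference as noise, sum capacity, stability radius, total correlation, superposition coding.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{he} simplest way to operate an interference channel is to give each user a point-to-point random code and let each receiver regard the other signals as channel noise. This strategy, treating interference as noise (TIN), is the Han--Kobayashi scheme \cite{HK} without common messages. The Han--Kobayashi region can be strictly smaller than the capacity region \cite{NXY}, so a proof that TIN is optimal must deal with arbitrary multiletter inputs.

For Gaussian channels, such proofs were found in \cite{SKC,AV,MK} and extended to multiple antennas in \cite{AVmimo}. They give the receivers side information from a genie, chosen to be worthless at the candidate optimal input. Tan and Jafar \cite{TJ} recently enlarged the two-user optimality region by a direct entropy comparison.

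For discrete memoryless channels, TIN is known to attain the sum capacity under one-sided weak interference \cite{ZC} and for some binary skewed-Z channels \cite{LNX}. General converse techniques appear in \cite{FK,GN}. The work closest to ours is that of Qu, Fan, Chen, Wang, and Dong \cite{Qu}. They start from $K$ noninterfering links, each strictly positive and of full row rank, and give an explicit total variation ball on which TIN attains the sum capacity. Stability radii of a similar kind have since been studied for quantum channels \cite{ZF}.

The theorem of \cite{Qu} raises two questions. The first concerns the size of the ball. The certified radius never exceeds $2^{-(K-1)/2}$, and no upper bound on the true radius is given. The second concerns its center. Positivity excludes noiseless, erasure, and Z-channels, while full row rank excludes every link with more inputs than outputs. The conclusion of \cite{Qu} remarks that zeros can be admitted if the perturbations are required to preserve them, but does not treat arbitrary perturbations of such links.

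In this paper, we address both questions.
\begin{itemize}
\item For positive links of full row rank, we prove an explicit radius of order $K^{-1/2}$ when the link parameters are fixed. In a sparse network, $K$ may be replaced by the degree of the interference graph. We also show that the tightness hypothesis of \cite{Qu} is not needed for its sum-capacity conclusion (Theorem~\ref{thm:radius}).
\item For $K$ copies of any one such link, the true radius is $\Theta(K^{-1/2})$ (Theorem~\ref{thm:sharp}).
\item For links with positive capacity and no unreachable output letter, we give a necessary and sufficient condition for the radius to be positive (Theorem~\ref{thm:criterion}). Zeros and rank deficiency are both allowed.
\end{itemize}

Our converses use the erasure genie, the elementary divergence estimates, and the total correlation accounting of \cite{Qu}. Two changes give the improved radius. The genie is matched, at each time, to the marginals of the code under study. Also, a new correlation inequality uses the independence of the interferers and so avoids inverting the tensor product of their links. Its proof combines the less-noisy order \cite{KM}, comparison with erasure and symmetric channels as in \cite{PW,MP}, and the martingale decomposition that underlies the Efron--Stein inequality \cite{ES}. Our negative results come from perturbations with two TIN-optimal inputs, between which a common message can signal.

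Section~\ref{sec:model} gives the definitions and the theorems, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the appendices.

\emph{Notation:} Alphabets are finite, information is in nats, $D$ is relative entropy, and $[K]=\{1,\ldots,K\}$. A channel $A$ is a stochastic matrix with rows $A_x$. An input law $p$ gives the output law $pA$ and the mutual information $I(p;A)$, and $C(A)=\max_pI(p;A)$. ``Positive'' means that every entry is strictly positive. The subscript $-i$ omits user $i$. We write $\langle P,f\rangle=\sum_xP(x)f(x)$, and $\mathbf 1_a$ is the indicator of, or point mass at, $a$. The total correlation of a sequence is
\[
 \TC(Z^N)=D\Bigl(P_{Z^N}\Big\|\bigotimes_tP_{Z_t}\Bigr)=\sum_tI(Z_t;Z^{t-1}).
\]

\section{Problem Definition and Main Results}\label{sec:model}
\subsection{Channel Model and TIN Sum Rate}
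We use the model of \cite{Qu}. There are $K\ge2$ users with independent messages, and there is no feedback, cooperation, or cost constraint. Receiver $i$ observes the memoryless channel $W_i(y_i\mid x)$, where $x\in\prod_j\X_j$ and $y_i\in\Y_i$. We assume $n_i=|\X_i|\ge2$ and $|\Y_i|\ge2$. The sum capacity under vanishing average error is $\Csum(W)$.

Let $\mathcal D$ be the set of product input laws $p=(p_1,\ldots,p_K)$, and let $W_i^p$ be the channel from $\X_i$ to $\Y_i$ obtained by averaging $W_i$ over $p_{-i}=\bigotimes_{j\ne i}p_j$. TIN achieves the sum rate
\[
 F_W(p)=\sum_iI(p_i;W_i^p).
\]
We call $W$ \emph{TIN-optimal} if $\Csum(W)=\max_{\mathcal D}F_W$. By Fano's inequality, this holds if
\begin{equation}\label{eq:goal}
 \sum_iI(X_i^N;Y_i^N)\le N\max_{\mathcal D}F_W
\end{equation}
for every $N$ and all mutually independent sequences $X_1^N,\ldots,X_K^N$.

For an integer $\Delta\ge1$, we say that $W$ has \emph{degree at most $\Delta$} if each $W_i$ depends on at most $\Delta$ inputs besides $x_i$, and each $x_j$ affects at most $\Delta$ receivers besides receiver $j$. Every channel has degree at most $K-1$.

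\subsection{Regular and Proper Product Channels}
A \emph{reference} $V$ is a product of links $V_i$ from $\X_i$ to $\Y_i$. As in \cite{Qu}, put
\[
 d(W,V)=\max_{i,x}\tfrac12\|W_i(\cdot\mid x)-V_i(\cdot\mid x_i)\|_1 .
\]
The \emph{stability radius} of $V$ is
\[
 \eps^*(V)=\sup\{\eps\in[0,1]:\text{every $W$ with $d(W,V)\le\eps$ is TIN-optimal}\}.
\]
We call $V$ \emph{locally stable} if $\eps^*(V)>0$. By the triangle inequality, the locally stable references form an open set.

\begin{definition}
A link is \emph{regular} if it is positive and has full row rank. It is \emph{proper} if it has positive capacity and no zero column. A reference is regular, or proper, if all of its links are.
\end{definition}

Regular links are proper. For a regular reference, set
\[
 \alpha=\min_{i,x,y}V_i(y\mid x),\qquad
 \sigma_i=\min_{\|v\|_2=1}\|vV_i\|_2,\qquad
 \sigma=\min_i\sigma_i,\qquad n=\max_in_i.
\]
Then $0<\alpha\le1/2$ and $0<\sigma_i\le1$.

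We recall the optimality conditions for capacity \cite[Sec.~4.5]{Gallager}. An input $p$ is optimal for $A$ if and only if $D(A_x\|pA)$ attains its maximum over $x$ at every letter in the support of $p$, and this maximum is then $C(A)$. All optimal inputs have the same output law $\nu$, which is positive when $A$ is proper.

\begin{definition}
A letter $x$ of a proper link $A$, and its row, are \emph{active} if $D(A_x\|\nu)=C(A)$. An active letter is \emph{idle} if every optimal input gives it probability zero.
\end{definition}

The optimal inputs are the laws $p$ on the active letters with $pA=\nu$. If the active rows are linearly independent, there is exactly one.

\subsection{Explicit Sum-Capacity Guarantee and Its Sharpness}
For $\eps\ge0$ and $0<\tau<1$, define
\[
 b=\alpha-\frac{1+\tau}{1-\tau}\eps,\qquad
 s_i=\sigma_i-\sqrt{2n_i}\,\eps,\qquad s=\min_is_i,
\]
and, when $b,s>0$,
\[
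 \kappa=\frac{\eps^2}{(1-\tau)b},\qquad
 u_i=\kappa\prod_{j\ne i}\frac{n_j}{\tau s_j^2}.
\]

\begin{theorem}[Explicit guarantee]\label{thm:radius}
Let $V$ be regular, and let $W$ have degree at most $\Delta$ and satisfy $d(W,V)\le\eps$. Suppose that, for some $\tau\in(0,1)$, we have $b,s>0$ and either
\begin{equation}\label{eq:new}
 4e\,n\Delta\kappa\le\tau s^2
\end{equation}
or
\begin{equation}\label{eq:old}
 \sum_{i\ne j}u_i\le1\qquad(j\in[K]).
\end{equation}
Then $W$ is TIN-optimal.
\end{theorem}

\begin{corollary}[Closed-form radius]\label{cor:closed}
If $V$ is regular, every $W$ of degree at most $\Delta$ with
\begin{equation}\label{eq:closed}
 d(W,V)\le\min\Bigl\{\frac\alpha6,\ \frac\sigma{11}\sqrt{\frac{\alpha}{n\Delta}}\Bigr\}
\end{equation}
is TIN-optimal. With $\Delta=K-1$, the right side is a lower bound on $\eps^*(V)$.
\end{corollary}

Theorem~1 of \cite{Qu} obtains TIN optimality from $b,s>0$, \eqref{eq:old}, and a further tightness inequality. Its sum-capacity statement is therefore contained in Theorem~\ref{thm:radius}. Condition \eqref{eq:old} forces $\eps^2\le\alpha\prod_{j\ne i}(\sigma_j^2/n_j)$, so the main gain comes from \eqref{eq:new}. For twenty binary symmetric links with crossover probability $0.1$, the radius certified in \cite{Qu} is below $6.3\times10^{-6}$, whereas \eqref{eq:closed} exceeds $3.7\times10^{-3}$.

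\begin{theorem}[Optimal order in the number of users]\label{thm:sharp}
For every regular link $V_0$, there are constants $0<c_1\le c_2<\infty$, depending only on $V_0$, such that
\[
 \frac{c_1}{\sqrt K}\le\eps^*(V_0^{\otimes K})\le\frac{c_2}{\sqrt K}\qquad(K\ge2).
\]
\end{theorem}

\subsection{An Exact Criterion for Local Stability}
\begin{theorem}[Characterization]\label{thm:criterion}
A proper reference $V$ is locally stable if and only if both of the following hold.
\begin{enumerate}
\item[(A)] The active rows of each $V_i$ are linearly independent.
\item[(B)] If $V_j$ has an idle letter, then the active rows of $V_i$ are positive for every $i\ne j$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
Every product of proper binary-input links is locally stable. For any fixed $K$ and any alphabets with at least two letters each, the locally stable references are open and dense among all references.
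\end{corollary}

The first statement covers arbitrary perturbations of noiseless binary, binary erasure, and Z-channels. The second applies even when $|\X_i|>|\Y_i|$, in which case no regular reference exists.

Condition (B) shows that full row rank alone is not sufficient. Consider the link with rows $(0.8,0.1,0.1)$, $(0.1,0.8,0.1)$, and $(\frac{1-t}2,\frac{1-t}2,t)$. Choose $t\in(0.1,1)$ so that all three rows have the same divergence from $(0.45,0.45,0.1)$. This link is regular and its third letter is idle. Its product with a binary symmetric link of crossover probability in $(0,1/2)$ is locally stable, but its product with a noiseless binary link is not.

\section{Proof of the Main Results}\label{sec:proof}
Sections~\ref{sub:estimates}--\ref{sub:correlation} prove Theorem~\ref{thm:radius}, and Section~\ref{sub:sufficiency} proves sufficiency in Theorem~\ref{thm:criterion}. The remaining subsections construct channels that are not TIN-optimal.

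\subsection{Relative-Entropy Estimates and Tensorization}\label{sub:estimates}
We use two elementary bounds, both derived in \cite[Sec.~III-A]{Qu}:
\begin{align}
 D(P\|Q)&\ge\tfrac12\|P-Q\|_1^2\ge\|P-Q\|_2^2,\label{eq:lower}\\
 D(P\|Q)&\le\|P-Q\|_2^2/(2b)\quad\text{if all entries of $P$ and $Q$ are at least $b>0$}.\label{eq:upper}
\end{align}
Part (a) of the next lemma is the known tensorization of the less-noisy order \cite{PW}. Parts (b) and (c) apply the telescoping method of \cite{CK}. Appendix~\ref{app:tensor} gives the proofs.

\begin{lemma}\label{lem:tensor}
Let $X^N$ have any law. Generate $Y^N$ and $T^N$ from it memorylessly through channels $L_t$ and $M_t$. Let $\eta\in[0,1]$, let $\ell_t$ be real functions, and let $\mu_t,\rho_t$ be positive laws. Each hypothesis below is required for all $t$ and all input laws $P,Q$.
\begin{enumerate}
\item[(a)] If $D(PL_t\|QL_t)\le D(PM_t\|QM_t)$, then $I(U;Y^N)\le I(U;T^N)$ whenever $U-X^N-(Y^N,T^N)$ is a Markov chain.
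\item[(b)] If $-H(PL_t)\le\langle P,\ell_t\rangle+\eta D(PM_t\|\mu_t)$, then
\[
 -H(Y^N)\le\sum_t\E\,\ell_t(X_t)+\eta D\Bigl(P_{T^N}\Big\|\bigotimes_t\mu_t\Bigr).
\]
\item[(c)] Part (b) remains true with $D(PL_t\|\rho_t)$ in place of $-H(PL_t)$ and $D(P_{Y^N}\|\bigotimes_t\rho_t)$ in place of $-H(Y^N)$.
\end{enumerate}
\end{lemma}

\subsection{A Time-Varying Erasure Genie}\label{sub:genie}
Fix independent input sequences and any laws $p^{(1)},\ldots,p^{(N)}\in\mathcal D$. Write $X_{*,t}$ for the tuple of all inputs at time $t$. Put
\[
 B_{i,t}=W_i^{p^{(t)}},\qquad \nu_{i,t}=p_i^{(t)}B_{i,t},\qquad
 G_{i,t}(y\mid x)=\frac{W_i(y\mid x)-\tau B_{i,t}(y\mid x_i)}{1-\tau}.
\]
Assume that the reference is positive, $d(W,V)\le\eps$, and $b>0$. No rank condition is needed in this subsection. The entries of $W_i$ and $B_{i,t}$ are within $\eps$ of those of $V_i$, so $G_{i,t}$ is a channel with entries at least $b$.

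Let $S_i^N$ be i.i.d.\ $\Bern(\tau)$ and independent of the inputs. Draw $Y_{i,t}$ from $B_{i,t}$ if $S_{i,t}=1$ and from $G_{i,t}$ otherwise. This realizes $W_i$. Set $Z_{i,t}=(Y_{i,t},S_{i,t})$, and let $T_{i,t}$ equal $Y_{i,t}$ if $S_{i,t}=1$ and an erasure otherwise. When every $p^{(t)}$ is one fixed TIN maximizer, this is the genie of \cite{Qu}.

The symbol $T_{i,t}$ is the output of a positive channel $M_{i,t}$ whose only input is $X_{i,t}$. For fixed $x_i$, let $L_{i,t,x_i}$ be the channel from $x_{-i}$ to $Z_{i,t}$. Then
\begin{equation}\label{eq:smart}
 p^{(t)}_{-i}L_{i,t,x_i}=B_{i,t}(\cdot\mid x_i)\otimes\Bern(\tau).
\end{equation}
Only the branch $S_{i,t}=0$ depends on $x_{-i}$. Applying \eqref{eq:upper} to that branch gives, for all laws $P,Q$ on $\X_{-i}$,
\begin{equation}\label{eq:Lbound}
 D(PL_{i,t,x_i}\|QL_{i,t,x_i})\le\|\langle P-Q,h\rangle\|_2^2\le\kappa\|P-Q\|_1^2,
 \qquad h(x_{-i})=\frac{W_i(\cdot\mid x)-V_i(\cdot\mid x_i)}{\sqrt{2(1-\tau)b}}.
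\end{equation}
Here $\|h(x_{-i})\|_2^2\le\kappa$ by \eqref{eq:lower}. Define
\begin{align*}
 \Theta_i&=D\Bigl(P_{T_i^N}\Big\|\bigotimes_tp_i^{(t)}M_{i,t}\Bigr),\\
 \Omega_i&=\E\,D\Bigl(P_{Z_i^N\mid X_i^N}\Big\|\bigotimes_tp^{(t)}_{-i}L_{i,t,X_{i,t}}\Bigr),\\
 \Omega_i'&=\E\,D\Bigl(P_{Y_i^N\mid X_i^N}\Big\|\bigotimes_tB_{i,t}(\cdot\mid X_{i,t})\Bigr).
\end{align*}

\begin{lemma}\label{lem:genie}
We have $D(P_{Y_i^N}\|\bigotimes_t\nu_{i,t})\ge\Theta_i-\Omega_i+\Omega_i'$.
\end{lemma}
\begin{proof}
By \eqref{eq:smart} and the chain rule, $\Omega_i=\Omega_i'+I(S_i^N;X_i^N,Y_i^N)$. By data processing,
\[
 \Theta_i\le D\Bigl(P_{Z_i^N}\Big\|\bigotimes_t(\nu_{i,t}\otimes\Bern(\tau))\Bigr)
 =D\Bigl(P_{Y_i^N}\Big\|\bigotimes_t\nu_{i,t}\Bigr)+I(S_i^N;Y_i^N).
\]
The claim follows from $I(S_i^N;Y_i^N)\le I(S_i^N;X_i^N,Y_i^N)$.
\end{proof}

\subsection{A Correlation Inequality for Independent Interferers}\label{sub:correlation}
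The next lemma is the source of the square-root law. In its proof, the past of the observed sequence is replaced by rare but almost noiseless observations of all the inputs. Given these observations, the inputs are still independent.

\begin{lemma}\label{lem:correlation}
Let $X_1^N,\ldots,X_k^N$, with $k\le\Delta$, be independent sequences on alphabets of size at most $n$. Generate $Z_t$ from $X_{*,t}=(X_{j,t})_{j\le k}$ through $L_t$, and $T_{j,t}$ from $X_{j,t}$ through $M_{j,t}$, all memorylessly. Suppose that, for all input laws $P,Q$,
\[
 D(PL_t\|QL_t)\le\|\langle P-Q,h_t\rangle\|_2^2,\qquad
 D(PM_{j,t}\|QM_{j,t})\ge\gamma\|P-Q\|_2^2,
\]
where $0<\gamma\le1$ and the vectors $h_t(x)$ satisfy $\|h_t(x)\|_2^2\le\kappa$. If $4e\,n\Delta\kappa\le\gamma$, then
\[
 \TC(Z^N)\le\frac{n\kappa}\gamma\sum_{j=1}^k\TC(T_j^N).
\]
\end{lemma}
\begin{proof}
Put $\beta=1/(4\Delta+1)$ and $\eta=2e\kappa\le1$. Let $R_j=(1-\beta)\mathrm{Id}+\beta U_j$, where every row of $U_j$ is uniform on the alphabet of $X_{j,t}$. Let $\mathcal O\subseteq[N]$ contain each time independently with probability $\eta$, independently of everything else. For $t\in\mathcal O$, let $E_{j,t}$ be the output of $R_j$ on $X_{j,t}$, with independent noises. For $t\notin\mathcal O$, let $E_{j,t}$ be an erasure. The same set $\mathcal O$ is used for every $j$. Write $E_{*,t}=(E_{j,t})_{j\le k}$.

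\emph{Replacing the past:} We have $R_j^{-1}=(\mathrm{Id}-\beta U_j)/(1-\beta)$. Its absolute row sums are at most $(1+\beta)/(1-\beta)=1+1/(2\Delta)$. Hence the inverse of $R=\bigotimes_jR_j$ has absolute row sums at most $\sqrt e$, and $\|vR\|_1\ge\|v\|_1/\sqrt e$ for every $v$. By \eqref{eq:lower},
\[
 \eta D(PR\|QR)\ge\kappa\|P-Q\|_1^2\ge D(PL_t\|QL_t).
\]
The left side is the output divergence of the channel $X_{*,t}\to E_{*,t}$. Lemma~\ref{lem:tensor}(a), applied to the first $t-1$ times with $U=Z_t$, gives
\begin{equation}\label{eq:past1}
 I(Z_t;Z^{t-1})\le I(Z_t;E_*^{t-1}).
\end{equation}
The entries of $R_j$ are at least $\beta/n$, and $(1-\beta)^2/\beta\le4\Delta$. So \eqref{eq:upper} gives
\[
 \eta D(PR_j\|QR_j)\le\frac{\eta n(1-\beta)^2}{2\beta}\|P-Q\|_2^2
 \le4e\,n\Delta\kappa\|P-Q\|_2^2\le D(PM_{j,t}\|QM_{j,t}).
\]
A second use of Lemma~\ref{lem:tensor}(a) yields
\begin{equation}\label{eq:past2}
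 I(T_{j,t};E_j^{t-1})\le I(T_{j,t};T_j^{t-1}).
\end{equation}

\emph{Decomposing the present:} Fix $t$. Let $p_j$ be the law of $X_{j,t}$, and let $\pi_j$ be its conditional law given $E_j^{t-1}$. Given $\mathcal O$, the pairs $(X_j^N,E_j^{t-1})$ are independent across $j$, and each $E_j^{t-1}$ reveals $\mathcal O\cap[t-1]$. Therefore the conditional law of $X_{*,t}$ given $E_*^{t-1}$ is $\bigotimes_j\pi_j$. Moreover, given $\mathcal O$, the $\pi_j$ are independent with means $p_j$. Write
\[
 \Bigl\langle\bigotimes_j\pi_j-\bigotimes_jp_j,\,h_t\Bigr\rangle=\sum_j\xi_j,\qquad
 \xi_j=\Bigl\langle\bigotimes_{l<j}\pi_l\otimes(\pi_j-p_j)\otimes\bigotimes_{l>j}p_l,\,h_t\Bigr\rangle.
\]
Since $\E[\xi_j\mid\mathcal O,\pi_1,\ldots,\pi_{j-1}]=0$, the $\xi_j$ are orthogonal in $L^2$. Also $\|\xi_j\|_2^2\le\kappa\|\pi_j-p_j\|_1^2\le n\kappa\|\pi_j-p_j\|_2^2$. Consequently,
\begin{align*}
 I(Z_t;E_*^{t-1})
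 &=\E\,D\Bigl(\bigl({\textstyle\bigotimes_j}\pi_j\bigr)L_t\Big\|\bigl({\textstyle\bigotimes_j}p_j\bigr)L_t\Bigr)
 \le\sum_j\E\|\xi_j\|_2^2\\
 &\le\frac{n\kappa}\gamma\sum_j\E\,D(\pi_jM_{j,t}\|p_jM_{j,t})
 =\frac{n\kappa}\gamma\sum_jI(T_{j,t};E_j^{t-1}).
\end{align*}
Combine this with \eqref{eq:past1} and \eqref{eq:past2}, and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Given independent input sequences, build the genie with $p^{(t)}$ equal to the law of $X_{*,t}$. Then $\Theta_i=\TC(T_i^N)$. Since $X_{-i}^N$ is independent of $X_i^N$, the quantity $\Omega_i$ is the average over $x_i^N$ of $\TC(Z_i^N\mid X_i^N=x_i^N)$. Lemma~\ref{lem:genie} gives
\begin{align*}
 I(X_i^N;Y_i^N)
 &=\sum_t\E\ln\frac{B_{i,t}(Y_{i,t}\mid X_{i,t})}{\nu_{i,t}(Y_{i,t})}
   +\Omega_i'-D\Bigl(P_{Y_i^N}\Big\|\bigotimes_t\nu_{i,t}\Bigr)\\
 &\le\sum_tI(X_{i,t};Y_{i,t})+\Omega_i-\Theta_i.
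\end{align*}
As $\sum_iI(X_{i,t};Y_{i,t})=F_W(p^{(t)})$, the bound \eqref{eq:goal} follows once we show $\sum_i\Omega_i\le\sum_i\Theta_i$.

The Frobenius norm of $B_{j,t}-V_j$ is at most $\sqrt{2n_j}\,\eps$. Thus $\|vB_{j,t}\|_2\ge s_j\|v\|_2$ for all $v$, and
\[
 D(PM_{j,t}\|QM_{j,t})=\tau D(PB_{j,t}\|QB_{j,t})\ge\tau s^2\|P-Q\|_2^2.
\]

Assume \eqref{eq:new}. Condition on $X_i^N$ and apply Lemma~\ref{lem:correlation} to the users that interfere at receiver $i$, using \eqref{eq:Lbound} and $\gamma=\tau s^2$. Since $n\kappa/\gamma\le1/\Delta$, we find that $\Omega_i$ is at most $1/\Delta$ times the sum of $\Theta_j$ over those users. Each $j$ occurs for at most $\Delta$ receivers, which proves the claim.

Assume instead \eqref{eq:old}, so that $u_i\le1$. Put $M_{-i,t}=\bigotimes_{j\ne i}M_{j,t}$. As in \cite{Qu}, keep only the event that no coordinate is erased, and use the fact that singular values multiply under tensor products. This gives $D(PM_{-i,t}\|QM_{-i,t})\ge\prod_{j\ne i}(\tau s_j^2)\|P-Q\|_2^2$. By \eqref{eq:Lbound} and Cauchy--Schwarz,
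\[
 D(PL_{i,t,x_i}\|QL_{i,t,x_i})\le u_iD(PM_{-i,t}\|QM_{-i,t}).
\]
Lemma~\ref{lem:tensor}(c), with $Q=p_{-i}^{(t)}$ and $\ell_t=0$, and the independence of the users give $\Omega_i\le u_i\sum_{j\ne i}\Theta_j$. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Take $\tau=1/2$, and let $\eps$ be the right side of \eqref{eq:closed}. Then $b\ge\alpha/2$, and $s\ge10\sigma/11$ because $2\alpha\le1$. Hence $\kappa\le4\eps^2/\alpha$ and
$4e\,n\Delta\kappa\le16e\sigma^2/121<50\sigma^2/121\le\tau s^2$.
\end{proof}

\subsection{Sufficiency of the Stability Criterion}\label{sub:sufficiency}
Let $V$ be proper and satisfy (A) and (B). Let $\A_i$ be the active set of $V_i$, and let $\bar p_i$ and $\bar\nu_i$ be its optimal input and output. Put $\A=\prod_i\A_i$, and let $\chi$ be the indicator of the complement of $\A$. Choose $\gamma\in(0,1]$ such that $D(V_i(\cdot\mid x_i)\|\bar\nu_i)\le C(V_i)-\gamma$ for all inactive letters, and set $\delta=\gamma/(4K)$.

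In this subsection, $\eps=d(W,V)$ is small, and $o(1)$ denotes a quantity that tends to zero with $\eps$ at a rate depending only on $V$. In particular, no threshold on $\eps$ depends on $N$. Let $p^*$ maximize $F_W$, and put $B_i=W_i^{p^*}$ and $\nu_i=p_i^*B_i$. By uniform continuity and the uniqueness of $\bar p_i$, we have $p_i^*=\bar p_i+o(1)$. Thus $\nu_i=\bar\nu_i+o(1)$ is bounded away from zero.

\subsubsection{The maximizer uses only active letters}
Suppose $p_j^*=(1-\theta)r+\theta r'$ with $\theta>0$, where $r$ is supported on $\A_j$ and $r'$ on its complement. Then $r=\bar p_j+o(1)$, and
\[
 I(p_j^*;B_j)\le\sum_xp_j^*(x)D(B_j(\cdot\mid x)\|rB_j)\le I(r;B_j)-\theta(\gamma-o(1)).
\]
For $i\ne j$, the term $I(p_i;W_i^p)$ is convex in $p_j$ and varies by only $o(1)$ as $p_j$ ranges over its simplex. Replacing $p_j^*$ by $r$ therefore lowers this term by at most $o(1)\theta$. The replacement increases $F_W$, a contradiction. So $p^*$ is supported on $\A$.

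\subsubsection{The output divergences}
The genie needs a positive reference. We therefore apply it to a degraded output, in which each $Y_{i,t}$ is replaced by a uniform letter with probability $1/2$. Take $\tau=1/2$ and $p^{(t)}=p^*$ for all $t$. In the rest of this subsection, $M_j$, $L_{i,x_i}$, $\Theta_j$, and $\Omega_i$ refer to the degraded channel.

The degrading matrix is invertible. By (A), the channel $M_j$ therefore converges, as $\eps\to0$, to a matrix whose rows indexed by $\A_j$ are linearly independent. For $\mathcal I\subseteq[K]$, let $M_{\mathcal I}$, $\A_{\mathcal I}$, and $p^*_{\mathcal I}$ denote the corresponding products. Write any law on $\X_{\mathcal I}$ as
\begin{equation}\label{eq:split}
 P=(1-\theta)P^0+\theta P^1,
\end{equation}
with $P^0$ supported on $\A_{\mathcal I}$ and $P^1$ on its complement. Take $P^0=p^*_{\mathcal I}$ if $\theta=1$. The rows of $M_{\mathcal I}$ indexed by $\A_{\mathcal I}$ have smallest singular value bounded away from zero, and $\|P-P^0\|_1=2\theta$. So $\|P^0-p^*_{\mathcal I}\|_1$ is at most a constant times $\|(P-p^*_{\mathcal I})M_{\mathcal I}\|_1+2\theta$. By \eqref{eq:lower}, there is $c_V<\infty$ with
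\begin{equation}\label{eq:invert}
 \|P^0-p^*_{\mathcal I}\|_1^2+\|P-p^*_{\mathcal I}\|_1^2
 \le c_V\bigl[D(PM_{\mathcal I}\|p^*_{\mathcal I}M_{\mathcal I})+\theta\bigr].
\end{equation}

Since $\kappa=o(1)$, \eqref{eq:Lbound} and \eqref{eq:invert} give
$D(PL_{i,x_i}\|p^*_{-i}L_{i,x_i})\le\delta\theta+\delta D(PM_{-i}\|p^*_{-i}M_{-i})$.
Conditioning on $X_i^N$ and applying Lemma~\ref{lem:tensor}(c), we get $\Omega_i\le\delta\sum_t\E\chi(X_{*,t})+\delta\sum_j\Theta_j$. Data processing and Lemma~\ref{lem:genie} then show that the original output satisfies
\begin{equation}\label{eq:output}
 D(P_{Y_i^N}\|\nu_i^{\otimes N})\ge\Theta_i-\delta\sum_t\E\chi(X_{*,t})-\delta\sum_j\Theta_j.
\end{equation}

\subsubsection{The conditional entropies}
Define
\[
 \ell_i(x)=\begin{cases}
 \sum_yW_i(y\mid x)\ln B_i(y\mid x_i),&x\in\A,\\
 -H(V_i(\cdot\mid x_i))+\delta,&x\notin\A.
 \end{cases}
\]
Fix $i$ and $x_i$. Let $L$ be the channel $x_{-i}\mapsto W_i(\cdot\mid x)$, and put $Q=p^*_{-i}$, so that $QL=B_i(\cdot\mid x_i)$. We claim that, if $x_i\in\A_i$, then
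\begin{equation}\label{eq:claim}
 \ell_i(x)=-H(V_i(\cdot\mid x_i))+o(1)\quad(x\in\A),\qquad
 D(P^0L\|QL)\le o(1)\|P^0-Q\|_1^2
\end{equation}
for every law $P^0$ on $\A_{-i}$. For the second statement, we bound $D$ by $\sum_y((P^0-Q)L)(y)^2/B_i(y\mid x_i)$. We check both statements one output letter at a time.

If $V_i(y\mid x_i)>0$, the $y$ term of $\ell_i$ converges to its reference value, and the $y$ term of the last sum is $O(\eps^2)\|P^0-Q\|_1^2$.

If $V_i(y\mid x_i)=0$, then by (B) no other link has an idle letter. Hence $Q\ge q$ on $\A_{-i}$ for a constant $q>0$. With $w=\max_{x_{-i}\in\A_{-i}}L(y\mid x_{-i})$, we have $qw\le B_i(y\mid x_i)\le w\le\eps$. If $w=0$, the letter contributes nothing. Otherwise its term in $\ell_i$ has absolute value at most $w\ln(1/(qw))=o(1)$, and its term in the sum is at most $(\eps/q)\|P^0-Q\|_1^2$. This proves \eqref{eq:claim}.

We next show that, for every $x_i$ and every law $P$ on $\X_{-i}$,
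\begin{equation}\label{eq:single}
 -H(PL)\le\langle P,\ell_i(x_i,\cdot)\rangle+\delta D(PM_{-i}\|QM_{-i}).
\end{equation}
Every output law of $L$ has entropy $H(V_i(\cdot\mid x_i))+o(1)$. This settles the case of inactive $x_i$. For active $x_i$, use \eqref{eq:split}, the concavity of entropy, and the identity $-H(P^0L)=\langle P^0,\ell_i(x_i,\cdot)\rangle+D(P^0L\|QL)$ to get
\[
 -H(PL)\le\langle P,\ell_i(x_i,\cdot)\rangle+D(P^0L\|QL)-\delta\theta/2.
\]
Now \eqref{eq:claim} and \eqref{eq:invert} give \eqref{eq:single}. Conditioning on $X_i^N$ and applying Lemma~\ref{lem:tensor}(b), we obtain
\begin{equation}\label{eq:conditional}
 -H(Y_i^N\mid X_i^N)\le\sum_t\E\,\ell_i(X_{*,t})+\delta\sum_j\Theta_j.
\end{equation}

\subsubsection{The single-letter bound}
Put
\[
 \lambda(x)=\sum_i\Bigl[\ell_i(x)-\sum_yW_i(y\mid x)\ln\nu_i(y)\Bigr]+K\delta\chi(x),
 \qquad\Lambda(p)=\E_p\lambda(X).
\]
We have $H(Y_i^N)=-\sum_t\E\ln\nu_i(Y_{i,t})-D(P_{Y_i^N}\|\nu_i^{\otimes N})$ and $2K\delta\le1/2$. So \eqref{eq:output} and \eqref{eq:conditional} give
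\[
 \sum_iI(X_i^N;Y_i^N)\le\sum_t\E\lambda(X_{*,t})-\frac12\sum_j\Theta_j.
\]
A divergence from a product law is at least the sum of the marginal divergences. Thus \eqref{eq:goal} will follow from
\begin{equation}\label{eq:last}
 \Lambda(p)-\frac12\sum_jD(p_jM_j\|p_j^*M_j)\le F_W(p^*)\qquad(p\in\mathcal D).
\end{equation}

Let $C_\Sigma=\sum_iC(V_i)$. By \eqref{eq:claim} and the choice of $\delta$, we have $\lambda=C_\Sigma+o(1)$ on $\A$ and $\lambda\le C_\Sigma-\gamma/2+o(1)$ off $\A$. Split each $p_j$ as in \eqref{eq:split}, with weight $\theta_j$. Let $p^0=(p_j^0)_j$ and $\theta=\E_p\chi\ge\max_j\theta_j$. Then $\Lambda(p)\le\Lambda(p^0)-\gamma\theta/4$.

For a product law $r$ supported on $\A$, we have $\Lambda(r)=\sum_i\E_r\ln[B_i(Y_i\mid X_i)/\nu_i(Y_i)]$. Therefore
\[
 \Lambda(r)\le F_W(r)+\sum_iD(r_iW_i^r\|\nu_i)\le F_W(p^*)+\sum_iD(r_iW_i^r\|\nu_i),
\]
with equality at $r=p^*$. The last sum vanishes to second order at $p^*$. Hence the derivative of $\Lambda$ at $t=0$ along $r_j=p_j^*+t(p_j^0-p_j^*)$ is nonpositive. On laws supported on $\A$, the function $\Lambda-C_\Sigma$ is multilinear with $o(1)$ coefficients. Taylor's formula now gives
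\[
 \Lambda(p)\le F_W(p^*)+o(1)\sum_j\|p_j^0-p_j^*\|_1^2-\gamma\theta/4.
\]
Applying \eqref{eq:invert} with $\mathcal I=\{j\}$ proves \eqref{eq:last}. Hence $V$ is locally stable.\hfill$\square$

\subsection{Ties and Superposition Coding}\label{sub:ties}
In all of our counterexamples, $W_1$ depends only on $x_1$, and $W_i$ depends only on $(x_1,x_i)$ for $i\ge2$. For an input law $r$ of user 1, write $W_i^r$ for the averaged channel at receiver $i$, and put
\[
 \Phi(r)=I(r;W_1)+\sum_{i\ge2}C(W_i^r).
\]
Then $\max\Phi=\max F_W$.

\begin{lemma}\label{lem:tie}
Let $r$ and $r'$ both maximize $\Phi$. Let $p_i$ be optimal for $W_i^r$, and let $\mathcal J=\{i\ge2:W_i^r\ne W_i^{r'}\}$. Define
\begin{align*}
 \mathsf L&=\sum_{i\in\mathcal J}\bigl[C(W_i^{r'})-I(p_i;W_i^{r'})\bigr],\\
 \mathsf G_1&=D(r'W_1\|rW_1),\qquad
 \mathsf G_i=D(p_iW_i^{r'}\|p_iW_i^r)\quad(i\in\mathcal J).
\end{align*}
If $\mathsf L<\mathsf G_i$ for every $i\in\mathcal J\cup\{1\}$, then $W$ is not TIN-optimal.
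\end{lemma}
\begin{proof}
Let $U\sim\Bern(\omega)$. Let $X_1$ have law $r$ given $U=0$ and law $r'$ given $U=1$, and let $X_i\sim p_i$ for $i\ge2$. User 1 employs superposition coding with common layer $U$ \cite{HK}. Each receiver in $\mathcal J\cup\{1\}$ first decodes this layer, at any rate below $\min_{i\in\mathcal J\cup\{1\}}I(U;Y_i)$. It then decodes its private message at any rate below $I(X_i;Y_i\mid U)$. The other receivers use TIN, and for them $I(X_i;Y_i)=I(X_i;Y_i\mid U)$. Hence
\[
 \Csum(W)\ge\max\Phi-\omega\mathsf L+\min_{i\in\mathcal J\cup\{1\}}I(U;Y_i).
\]
As $\omega\to0$, we have $I(U;Y_i)/\omega\to\mathsf G_i$. So the right side exceeds $\max\Phi$ for small $\omega$.
\end{proof}

\subsubsection{Preparing the links}
Call a proper link \emph{simple} if its active rows are linearly independent and it has no idle letter. Capacity and the optimal output are continuous functions of the channel. Hence an inactive letter of a proper link stays inactive under small perturbations. Independence of the active rows therefore persists, and the optimal input then varies continuously. In particular, simple links form an open set on which the active set is locally constant.

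We use two arbitrarily small modifications of a proper link $A$ with optimal output $\nu$. Their properties follow from the optimality conditions for capacity.
\begin{enumerate}
\item[(P1)] Suppose an optimal input $p$ has $p(x)=0$. Replace $A_x$ by $(1-t)A_x+t\nu$. The new row is positive, and by convexity its divergence from $\nu$ is at most $(1-t)C(A)$. So $x$ is now inactive, and $p$ is still optimal.
\item[(P2)] Let $\tilde p$ be supported on the active set and be equal or close to an optimal input. Put $\tilde\nu=\tilde pA$, and take $\tilde C$ slightly below the minimum of $D(A_x\|\tilde\nu)$ over active $x$. Replace each active row by $\tilde\nu+t_x(A_x-\tilde\nu)$, with $t_x\in(0,1)$ chosen to make its divergence from $\tilde\nu$ equal to $\tilde C$. By convexity, $t_x\ge\tilde C/D(A_x\|\tilde\nu)$, which is close to one. The law proportional to $\tilde p(x)/t_x$ has output $\tilde\nu$ and is optimal for the new link. The active set and the span of the active rows are unchanged, and the active rows are now positive.
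\end{enumerate}

Positive simple links are dense. To see this, first perturb a link to be positive and proper. Then choose a vertex of its polytope of optimal inputs. The rows in the support of a vertex are linearly independent, so it suffices to apply (P1) to all other rows.

\subsubsection{Directions that preserve the optimal input}
Let $A$ be simple, with $k$ active letters, $m$ outputs, optimal input $p=p(A)$, and optimal output $\nu$. Thus $2\le k\le m$. A \emph{direction} is a matrix $J$ with zero row sums that vanishes on the inactive rows. For active $x$, put
\begin{equation}\label{eq:R}
 \mathcal R(J)_x=\sum_yJ_x(y)\ln\frac{A_x(y)}{\nu(y)}-\sum_yA_x(y)\frac{(pJ)(y)}{\nu(y)}.
\end{equation}
We regard $\mathcal R(J)$ as an element of $\mathbb R^k$ modulo constant vectors. When $A$ is positive, $\mathcal R(J)_x$ is the derivative of $D(A_x+tJ_x\|p(A+tJ))$ at $t=0$. The second derivative of $I(p;A+tJ)$ at $t=0$ is then
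\[
 \mathcal Q_A(J)=\sum_{x,y}p(x)\frac{J_x(y)^2}{A_x(y)}-\sum_y\frac{(pJ)(y)^2}{\nu(y)}.
\]
Call a positive simple link \emph{exceptional} if $m=2$ and $D(\nu\|A_x)$ is the same for both active letters. Binary symmetric links are examples.

\begin{lemma}\label{lem:direction}
Let $A$ be positive and simple.
\begin{enumerate}
\item[(a)] The maps $p(\cdot)$ and $C(\cdot)$ are analytic near $A$. On directions, the derivative of $p(\cdot)$ at $A$ has rank $k-1$, and its kernel is $\ker\mathcal R$.
\item[(b)] Some $J\in\ker\mathcal R$ has $\mathcal Q_A(J)>0$. If $A$ is not exceptional, $J$ can be chosen with $pJ\ne0$ as well.
\item[(c)] There are nonexceptional links arbitrarily close to $A$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:direction}. The function $t\mapsto C(A+tJ)$ lies above $t\mapsto I(p;A+tJ)$ and touches it at $t=0$. Hence, for every positive simple $A$,
\begin{equation}\label{eq:convex}
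 \frac{\mathrm d^2}{\mathrm dt^2}C(A+tJ)\Big|_{t=0}\ge\mathcal Q_A(J).
\end{equation}

\subsection{Sharpness of the Perturbation Radius}\label{sub:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound is Corollary~\ref{cor:closed}. For the upper bound, we may assume that $K$ is large. Let $A$ consist of the rows of $V_0$ in the support of its optimal input. Then $A$ is positive and simple. Take $J$ from Lemma~\ref{lem:direction}(b).

\emph{Two links with a common optimal input:} For each small $t>0$, we construct links $A^0,A^1=A+O(t)$ with $A^1-A^0=tJ+o(t)$, the same optimal input, and different optimal outputs.

By Lemma~\ref{lem:direction}(a), $p(\cdot)$ is a submersion at $A$. So there is a smooth map $\Gamma(A',t)$, defined near $(A,0)$, with
\[
 \Gamma(A',0)=A',\qquad p(\Gamma(A',t))=p(A'),\qquad\partial_t\Gamma(A,0)=J.
\]
If $A$ is not exceptional, take $A^0=A$ and $A^1=\Gamma(A,t)$. The outputs differ because $pJ\ne0$.

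If $A$ is exceptional, choose a nonexceptional $A'$ within $t^2$ of $A$. Here $k=m=2$, so $\ker\mathcal R$ at $A'$ is the line spanned by $\partial_t\Gamma(A',0)$. By Lemma~\ref{lem:direction}(b), the optimal output changes along this line. Hence $A'$ and $\Gamma(A',t')$ have different optimal outputs for some $t'\in(0,t^2)$. Put $A^1=\Gamma(A',t)$, and let $A^0$ be one of those two links whose optimal output differs from that of $A^1$.

For $\theta\in[0,1]$, put $A^\theta=(1-\theta)A^0+\theta A^1$ and $g(\theta)=C(A^\theta)$. By \eqref{eq:convex} and continuity, $g''\ge2ct^2$ for a constant $c>0$ and all small $t$. Thus
\begin{equation}\label{eq:gap}
 g(\theta)\le(1-\theta)g(0)+\theta g(1)-ct^2\theta(1-\theta).
\end{equation}
Now restore each deleted letter $x$, giving it the row $(1-\mu t)V_0(\cdot\mid x)+\mu t\nu$ in both links. The optimal output and capacity of $A^\theta$ are $\nu+O(t)$ and $C(A)+O(t)$. The restored row has divergence at most $(1-\mu t)C(A)+O(t)$ from that output, where the implied constant does not depend on $\mu$. For a large fixed $\mu$, the restored letters are therefore inactive for every $\theta$. The optimal inputs, the optimal outputs, and $g$ are unchanged, and now $A^0,A^1=V_0+O(t)$.

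\emph{The network:} Let $\rho=\lfloor(K-1)/n\rfloor$. Assign to the letters $a\in\X_1$ disjoint groups of $\rho$ receivers from $\{2,\ldots,K\}$. A receiver in group $a$ sees its own input through $A^1$ if $x_1=a$ and through $A^0$ otherwise. Receiver 1 and the unassigned receivers see $V_0$. By convexity of divergence,
\[
 I(r;V_0)\le\sum_{a,a'}r(a)r(a')D(V_0(\cdot\mid a)\|V_0(\cdot\mid a'))
 \le\ln\frac1\alpha\sum_ar(a)(1-r(a)).
\]
Up to an additive constant, $\Phi(r)=I(r;V_0)+\rho\sum_ag(r(a))$. All point masses give the same value $\Phi_0$, and \eqref{eq:gap} yields
\[
 \Phi(r)\le\Phi_0+\Bigl(\ln\frac1\alpha-c\rho t^2\Bigr)\sum_ar(a)(1-r(a)).
\]
Choose $t^2=\ln(1/\alpha)/(c\rho)$. Then every point mass maximizes $\Phi$. For two distinct point masses, Lemma~\ref{lem:tie} applies with $\mathsf L=0$ and every $\mathsf G_i>0$. So this channel is not TIN-optimal, and its distance from $V_0^{\otimes K}$ is $O(t)=O(K^{-1/2})$.
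\end{proof}

\subsection{Necessity of the Stability Criterion}\label{sub:necessity}
Local stability is an open property. To show that $V$ is not locally stable, we may therefore first modify its links by arbitrarily small amounts. We use only two links, relabeled as $B=V_1$ and $A=V_2$, and leave the others untouched.

In both cases below, $B$ will be positive, with optimal output $\nu_B$ and a distinguished active letter $a$. For small $|z|$, obtain $B^z$ by moving row $a$ along the ray from $\nu_B$ through $B_a$ until its divergence from $\nu_B$ is $C(B)+z$. This divergence has positive derivative along the ray, so $B^z$ is smooth in $z$. For every input law $r$,
\begin{equation}\label{eq:Bz}
 I(r;B^z)=C(B)+zr(a)-D(rB^z\|\nu_B)-\sum_{x\text{ inactive}}r(x)\bigl[C(B)-D(B_x\|\nu_B)\bigr].
\end{equation}
Here and below, ``active'' and ``inactive'' refer to the unperturbed links $B$ and $A$.

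\subsubsection{Failure of condition (A)}
Suppose that the active rows of $B$ are linearly dependent.

\emph{Preparation:} Apply (P2) with $\tilde p$ positive on all active letters. The polytope of optimal inputs then has positive dimension. Choose an edge $\Pi$ with midpoint $\bar r$, and apply (P1) to every letter outside the support of $\bar r$. Now $B$ is positive, its set of optimal inputs is the segment $\Pi$, and $\bar r$ charges every active letter. The left kernel of the active rows is spanned by the direction $v$ of $\Pi$. Choose $a$ with $v(a)\ne0$, and put $\bar\theta=\bar r(a)$.

The active rows of $B^z$ lie in the span of the active rows of $B$. So there are vectors $v^z$, supported on the active letters, with $v^zB^z=0$ and $v^z\to v$ as $z\to0$. Each has zero sum because $B^z$ is stochastic.

Modify $A$ to be positive, simple, and nonexceptional, and take $J$ from Lemma~\ref{lem:direction}(b) with $p(A)J\ne0$.

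\emph{The perturbation:} No active row of $B$ equals $\nu_B$. Hence there is a vector $f$ such that $\psi(x)=\langle B_x-\nu_B,f\rangle$ satisfies $|\psi|\ge1$ on the active letters. For a constant $\mu>2$ to be chosen, put $\phi=\mathbf 1_a+\mu\psi$ and $\theta(r)=\langle r,\phi\rangle$. For small $\eps>0$, set
\[
 W_1=B^z,\qquad W_2(\cdot\mid x_1,x_2)=A_{x_2}+\eps\phi(x_1)J_{x_2}.
\]
Up to an additive constant, $\Phi(r)=I(r;B^z)+g(\theta(r))$, where $g(\theta)=C(A+\eps\theta J)$. In the estimates below, the constants $c>0$ and those in $O(\cdot)$ do not depend on $\mu$, although the required smallness of $z$ and $\eps$ does. By \eqref{eq:convex}, $g''\ge c\eps^2$ on $[-2,2]$.

\emph{A tie exists:} As $(z,\eps)\to0$, all maximizers of $\Phi$ approach $\Pi$. On $\Pi$ we have $\langle r,\psi\rangle=0$. Hence every maximizer has $\theta(r)=r(a)+o(1)\in[-2,2]$ and charges a letter with $\psi\ge1$. At that letter, $\phi\ge\mu$.

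No maximizer has $\theta(r)=\bar\theta$ when $z$ and $\eps$ are small. Indeed, such a maximizer would be close to $\bar r$, so it could be moved in both directions along $v^z$. On that line, $I(\cdot;B^z)$ is affine. The other term is strictly convex, because $\langle v^z,\phi\rangle\to v(a)\ne0$. This contradicts maximality.

For $r\in\Pi$, \eqref{eq:Bz} gives $I(r;B^z)=C(B)+zr(a)-O(z^2)$. For every $r$, it gives $I(r;B^z)\le C(B)+zr(a)$. So, for a small fixed $z_0>0$, all maximizers of $I(\cdot;B^{z_0})$ have $\theta(r)>\bar\theta$, and all maximizers of $I(\cdot;B^{-z_0})$ have $\theta(r)<\bar\theta$. By compactness, the same holds for $\Phi$ once $\eps$ is small.

Consider the set of $z\in[-z_0,z_0]$ for which some maximizer has $\theta(r)\le\bar\theta$, and the set for which some maximizer has $\theta(r)\ge\bar\theta$. These sets are closed and nonempty, and they cover the interval. Hence they meet. At a common point there are maximizers $r,r'$ with $\theta:=\theta(r)<\theta':=\theta(r')$.

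\emph{The tie gives a gain:} Put $h=\theta'-\theta$. Since $J\in\ker\mathcal R$, the map $t\mapsto p(A+\eps tJ)$ has derivative $O(\eps^2)$ on $[-2,2]$. Write $p_2$ and $p_2'$ for its values at $\theta$ and $\theta'$. Both are supported on the active letters, so
\begin{equation}\label{eq:lossA}
 \mathsf L=D(p_2W_2^{r'}\|p_2'W_2^{r'})=O(\eps^4h^2),\qquad
 \mathsf G_2\ge\tfrac12\eps^2h^2\|p_2J\|_1^2\ge c\eps^2h^2.
\end{equation}
To bound $\mathsf G_1$, choose $x$ with $r(x)>0$ and $\phi(x)\ge\mu$. The first-order conditions at $r$ and $r'$ read
\begin{align*}
 D(B^z_x\|rB^z)+g'(\theta)(\phi(x)-\theta)&=I(r;B^z),\\
 D(B^z_x\|r'B^z)+g'(\theta')(\phi(x)-\theta')&\le I(r';B^z).
\end{align*}
Subtract these and use $\Phi(r)=\Phi(r')$ to obtain
\[
 D(B^z_x\|rB^z)-D(B^z_x\|r'B^z)\ge\int_\theta^{\theta'}g''(t)(\phi(x)-t)\,\mathrm dt\ge c(\mu-2)\eps^2h.
\]
The left side is $O(\|rB^z-r'B^z\|_1)$ because $B$ is positive. By \eqref{eq:lower}, $\mathsf G_1\ge c(\mu-2)^2\eps^4h^2$.

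Choose $\mu$ large, then $z_0$ small, and then $\eps$ small. Comparison with \eqref{eq:lossA} gives $\mathsf L<\min\{\mathsf G_1,\mathsf G_2\}$. By Lemma~\ref{lem:tie}, there are channels arbitrarily close to the reference that are not TIN-optimal.

\subsubsection{Failure of condition (B)}
We may now assume (A). Suppose that $B$ has an idle letter $a$ and that $A_{x_0}(y_0)=0$ for an active letter $x_0$.

\emph{Preparation:} Apply (P2) to $B$ with $\tilde p$ equal to its optimal input, and apply (P1) to its inactive rows. Then $B$ is positive and $a$ is still idle. Let $\bar r$ be its optimal input.

We may assume that the optimal input of $A$ charges $x_0$. If it does not, delete row $x_0$, apply (P2) with $\tilde p$ equal to the optimal input, and restore the row. The remaining rows have the same optimal output as before and a smaller capacity. So no input that omits $x_0$ satisfies the optimality conditions. Next, make every entry other than $A_{x_0}(y_0)$ positive by a small change, and apply (P1) to the unused letters. Now $A$ is simple and has exactly one zero, which lies in the active row $x_0$. Let $p$ be its optimal input.

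For a vector indexed by the active letters, let $\osc$ denote its largest entry minus its smallest. Let $A'$ be near $A$, with optimal input $p'$, and put $d_x=D(A'_x\|pA')$. Then $p'$ is supported on the active letters, and
$C(A')-I(p;A')=\langle p'-p,d\rangle-D(p'A'\|pA')$.
The last divergence is at least a constant times $\|p'-p\|_1^2$, by independence of the active rows. Hence
\begin{equation}\label{eq:osc}
 C(A')-I(p;A')\le c_A(\osc d)^2
\end{equation}
for a constant $c_A$ that depends only on $A$.

\emph{A compensating direction:} Consider pairs $(J,\lambda)$, where $\lambda\in\mathbb R$ and $J$ is a direction with $J_{x_0}(y_0)=0$. For these, \eqref{eq:R} is well defined with $0\ln0=0$. The pairs form a space of dimension $k(m-1)$. The subspace on which $\mathcal R(J)-\lambda\mathbf 1_{x_0}$ is constant has codimension at most $k-1$. The subspace on which $pJ=0$ has codimension $m-1\ge k-1$. The second contains $(0,1)$ and the first does not, so the first is not contained in the second.

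Take a pair in the first subspace with $pJ\ne0$, and choose its sign so that $\lambda\ge0$. Increase $\lambda$ slightly, and then rescale the pair so that $\lambda=1$. This gives a direction $J$ with $J_{x_0}(y_0)=0$ and
\begin{equation}\label{eq:comp}
 c_A\bigl[\osc(\mathcal R(J)-\mathbf 1_{x_0})\bigr]^2<\tfrac12\|pJ\|_1^2.
\end{equation}

\emph{The perturbation:} Let $J^\circ$ have the entry $1$ at $(x_0,y_0)$, the entry $-1$ at one other position in row $x_0$, and zeros elsewhere. For small $\eps>0$, put $\zeta=\ln(1/\eps^2)$ and
\[
 A^\theta=A+\eps\theta(J^\circ+\zeta J),\qquad g(\theta)=C(A^\theta)\qquad(0\le\theta\le1).
\]
Let $W_1=B^z$ with $|z|\le\eps\zeta^2$. Receiver 2 sees $A^1$ if $x_1=a$ and $A$ otherwise. These channels tend to the reference as $\eps\to0$. Up to an additive constant, $\Phi(r)=I(r;B^z)+g(\theta)$ with $\theta=r(a)$.

For inputs $p'$ near $p$, which include the optimal inputs of all the $A^\theta$, we can write
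\begin{equation}\label{eq:singular}
 I(p';A^\theta)=p'(x_0)\,\eps\theta\ln(\eps\theta)+\Xi(p',A^\theta),
\end{equation}
where $\Xi$ is smooth near $(p,A)$. It follows that $g(\theta)\le g(0)+O(\eps\zeta\theta)$ and $g(\eps)\ge g(0)-O(\eps^2\zeta)$.

\emph{A tie exists:} The active rows of $B^z$ are linearly independent, uniformly in small $z$, and $\bar rB^z=\nu_B$. As in \eqref{eq:invert}, the two subtracted terms in \eqref{eq:Bz} therefore add up to at least $c\theta^2$. Thus
\begin{equation}\label{eq:local}
 \Phi(r)-\Phi(\bar r)\le\theta\bigl(z+O(\eps\zeta)\bigr)-c\theta^2.
\end{equation}
So every maximizer has $\theta=O(\eps\zeta^2)$. The only possible maximizer with $\theta=0$ is $\bar r$. At $z=-\eps\zeta^2$, it is a maximizer by \eqref{eq:local}. At $z=\eps\zeta^2$, it is not, because $(1-\eps)\bar r+\eps\mathbf 1_a$ improves on it by at least $\eps^2\zeta^2-O(\eps^2\zeta)$.

For a small constant $c_0>0$, no maximizer has $0<\theta<c_0\eps$. To see this, fix the optimal input $p'$ of $A^\theta$, and move $r$ along the line through $\mathbf 1_a$, parametrized by $\theta$. By \eqref{eq:singular}, the TIN objective has second derivative $p'(x_0)\eps/\theta+O(1)$ on this line, which is positive.

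The values of $z$ at which $\bar r$ is a maximizer, and those at which some maximizer has $\theta\ge c_0\eps$, thus form two nonempty closed sets that cover $[-\eps\zeta^2,\eps\zeta^2]$. At a common point, $\bar r$ ties with a maximizer $r'$ such that
\begin{equation}\label{eq:scale}
 c_0\eps\le\theta=r'(a)=O(\eps\zeta^2).
\end{equation}

\emph{The tie gives a gain:} Put $u=\eps\zeta\theta$. By \eqref{eq:scale}, $\ln(\eps\theta)=-\zeta+O(\ln\zeta)$. Hence $\eps\theta\ln(\eps\theta)=-u+o(u)$ and $A^\theta=A+uJ+o(u)$. For active $x$, it follows that
\[
 D(A^\theta_x\|pA^\theta)=C(A)+u\bigl(\mathcal R(J)_x-\mathbf 1_{x_0}(x)\bigr)+o(u).
\]
Apply Lemma~\ref{lem:tie} with $r=\bar r$. By \eqref{eq:osc} and \eqref{eq:lower},
\[
 \mathsf L\le c_Au^2\bigl[\osc(\mathcal R(J)-\mathbf 1_{x_0})\bigr]^2+o(u^2),\qquad
 \mathsf G_2\ge\tfrac12u^2\|pJ\|_1^2-o(u^2).
\]
So \eqref{eq:comp} gives $\mathsf L<\mathsf G_2$ for small $\eps$.

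Finally, $r'\to\bar r$ as $\eps\to0$, so $r'B^z\to\nu_B$. If $r'$ charged an inactive letter, moving a little of that mass to the support of $\bar r$ would increase $I(\cdot;B^z)$ without changing $\theta$. Hence $r'$ is supported on the active letters. Independence of their rows gives $\|(r'-\bar r)B^z\|_1\ge c\theta$, and so $\mathsf G_1\ge c^2\theta^2/2$. Since $u=o(\theta)$, we also have $\mathsf L<\mathsf G_1$. Thus $W$ is not TIN-optimal, and the proof of Theorem~\ref{thm:criterion} is complete.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
A product of simple links satisfies (A) and (B). A proper binary-input link has two distinct rows and its optimal input uses both, so it is simple. Simple links are dense by Section~\ref{sub:ties}, and local stability is an open property.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Around $K$ copies of a regular link, the largest ball on which TIN attains the sum capacity has radius of order $K^{-1/2}$. For products of proper links, the existence of such a ball is decided by the active rows: they must be linearly independent, and an idle letter in one link must not coexist with a zero in an active row of another.

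Several questions remain open. The constants in Theorem~\ref{thm:sharp} are not matched. Theorem~\ref{thm:criterion} is qualitative, so it does not say how the radius depends on $K$ for links that are not regular. It also does not cover links with zero capacity or with an unreachable output letter.

\appendices
\section{Proof of Lemma~\ref{lem:tensor}}\label{app:tensor}
For (a), put $O_t=(T^{t-1},Y_{t+1}^N)$. Given $(U,O_t,X_t)$, the outputs $Y_t$ and $T_t$ are still generated from $X_t$ by $L_t$ and $M_t$. Apply the hypothesis with $P=P_{X_t\mid U,O_t}$ and $Q=P_{X_t\mid O_t}$, and average. This gives $I(U;Y_t\mid O_t)\le I(U;T_t\mid O_t)$, that is,
$I(U;T^{t-1},Y_t^N)\le I(U;T^t,Y_{t+1}^N)$.
Chaining these inequalities over $t$ proves (a).

For (b), let $E_t$ equal $T_t$ with probability $\eta$ and an erasure otherwise, with the choices independent of each other and of everything else. Put $O_t=(E^{t-1},Y_{t+1}^N)$. Telescoping gives
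\[
 H(E^N)-H(Y^N)=\sum_t\bigl[H(E_t\mid O_t)-H(Y_t\mid O_t)\bigr].
\]
Subtract $H(E^N)=\sum_tH(E_t\mid E^{t-1})$. The entropies of the erasure indicators cancel, leaving
\[
 -H(Y^N)=\sum_t\bigl[\eta H(T_t\mid O_t)-H(Y_t\mid O_t)\bigr]-\eta\sum_tH(T_t\mid E^{t-1}).
\]
By the hypothesis with $P=P_{X_t\mid O_t}$, the $t$th bracket is at most $\E\,\ell_t(X_t)-\eta\E\ln\mu_t(T_t)$. Also $H(T_t\mid E^{t-1})\ge H(T_t\mid T^{t-1})$, so the last sum is at least $H(T^N)$. This proves (b).

For (c), apply (b) to the functions $\ell_t(x)+\sum_yL_t(y\mid x)\ln\rho_t(y)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:direction}}\label{app:direction}
Inactive rows play no role near $A$, so we delete them.

\emph{Part (a):} The optimal input is determined by the requirement that $D(A_x\|pA)$ be constant in $x$. The derivative of this vector with respect to $p$ sends a zero-sum vector $v$ to the vector with entries $-\sum_yA_x(y)(vA)(y)/\nu(y)$. Pairing the result with $v$ gives $-\sum_y(vA)(y)^2/\nu(y)$, which is negative for $v\ne0$. So this derivative is an isomorphism onto $\mathbb R^k$ modulo constants. By the implicit function theorem, $p(\cdot)$ and $C(\cdot)$ are analytic, and the derivative of $p(\cdot)$ is $\mathcal R$ followed by an isomorphism. It remains to show that $\mathcal R$ is onto.

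Suppose not. Then a nonzero zero-sum vector $\lambda$ annihilates the range of $\mathcal R$. Put $f(y)=(\lambda A)(y)/\nu(y)$. This function is nonzero and has mean zero under $\nu$, so it takes at least two values. For every direction $J$,
\[
 0=\sum_x\lambda_x\mathcal R(J)_x=\sum_{x,y}J_x(y)\Bigl[\lambda_x\ln\frac{A_x(y)}{\nu(y)}-p(x)f(y)\Bigr].
\]
So each bracket is constant in $y$. It follows that $\lambda_x\ne0$ and $A_x(y)/\nu(y)=c_xe^{p(x)f(y)/\lambda_x}$ with $c_x>0$. Define
\[
 G(t)=\sum_x\lambda_xc_xe^{p(x)t/\lambda_x}-t.
\]
At each value $t=f(y)$, the definition of $f$ gives $G(t)=0$, and $pA=\nu$ gives $G'(t)=0$. Thus $G$ has two double zeros, and by Rolle's theorem $G'''$ has a zero. But $G'''(t)=\sum_xp(x)^3\lambda_x^{-2}c_xe^{p(x)t/\lambda_x}>0$, a contradiction.

\emph{Part (b):} By (a), $\dim\ker\mathcal R=k(m-1)-(k-1)$. By Cauchy--Schwarz, $\mathcal Q_A(J)\ge0$, with equality exactly when $J_x(y)=A_x(y)f(y)$ for some function $f$. The zero row sums then force $Af=0$. These directions form a subspace of dimension $m-k$, which is less than $\dim\ker\mathcal R$. This proves the first statement.

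Now suppose that $pJ=0$ throughout $\ker\mathcal R$. The space $\{J:pJ=0\}$ has dimension $k(m-1)-(m-1)\le\dim\ker\mathcal R$. So the two spaces coincide, and $k=m$.

If $k\ge3$, take distinct letters $x,x',x''$. Let $J_x=(A_x-\nu)/p(x)$ and $J_{x'}=-(A_x-\nu)/p(x')$, with all other rows zero. Then $pJ=0$ but $\mathcal R(J)_x>0=\mathcal R(J)_{x''}$, a contradiction. If $k=2$, take $J_x=A_x-\nu$ for both letters. Then $pJ=0$ and $\mathcal R(J)_x=C(A)+D(\nu\|A_x)$, so $A$ is exceptional.

Hence, for nonexceptional $A$, the conditions $pJ=0$ and $\mathcal Q_A(J)=0$ each define a proper subspace of $\ker\mathcal R$. Two proper subspaces cannot cover it.

\emph{Part (c):} Only the case $k=m=2$ needs proof. Label the letters so that $0<A_0(0)<A_1(0)<1$. On this connected parameter set, $D(\nu\|A_0)-D(\nu\|A_1)$ is analytic. As $A_0(0)\to0$ with $A_1$ fixed, $\nu$ tends to the positive optimal output of a Z-channel, so the function tends to infinity. It is therefore not identically zero, and its zero set has empty interior.\hfill$\square$

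\end{document}
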